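# Informativeness and the Cost of Communication in Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender commits to a signalling policy to influence a receiver who wants to guess the symbol emitted by a finite source. Deori and Kulkarni attached to such a sender a number $\mathfrak I$, her *informativeness*, and compared it with entropy. We prove the coding theorem that this comparison calls for, after extending $\mathfrak I$ to non-uniform priors through maximal leakage. For every prior and every utility with values in $[0,1]$, the sender needs at least $\mathfrak I$ signals to secure the Stackelberg game value, and $\lceil 7\mathfrak I/\varepsilon\rceil$ signals bring her within $\varepsilon$ of it. The theorem is one-shot and does not depend on the size of the alphabet. The factor $1/\varepsilon$ is of optimal order. For the uniform prior the optimal order is $\varepsilon^{-2/3}$, which we prove using discrepancy theory. For general receivers no bound independent of the alphabet exists. Finally, we find the least rate at which a noiseless link can asymptotically replace a discrete memoryless channel in every finite persuasion game with payoffs in $[0,1]$. This rate has a single-letter formula and can exceed the Shannon capacity.

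## 1. Introduction

Consider a dealer who grades used cars for a buyer who cannot inspect them. The buyer wants to identify the true condition of the car. The dealer would like some conditions to be mistaken for others. She publishes a grading rule, and the buyer reads each grade as the condition most likely to have produced it. Her best rule may use as many grades as there are conditions, but a practical scale is short. Merging grades is risky, because the buyer knows the rule and will reinterpret the merged grade. How long a scale does she need?

Deori and Kulkarni [1] studied this game with a uniform prior and as many signals as source symbols. They showed that its value is given by a linear program with *trust constraints*. They also introduced the informativeness of the sender, the least expected number of symbols recovered correctly in the limit of near-optimal play, and proposed it as an analogue of entropy for utility functions.

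Entropy owes its standing to a coding theorem: it is the number of bits needed to describe a source. We show that informativeness has the same kind of meaning. Up to a factor depending only on the tolerated loss, it is the number of signals needed to persuade. We also determine the order of that factor.

### 1.1 Main findings

Throughout, alphabets are finite and the sender's utility lies in $[0,1]$. Let $N(v)$ be the least number of signals with which she can secure expected utility $v$. Let $\mathfrak I(v)$ be her informativeness at level $v$ (Definition 2.1). It is the value of a linear program. For the uniform prior and $v$ equal to the game value, it is the informativeness of [1].

Our first result holds for every prior and utility (Corollary 3.4):
$$
\mathfrak I(v)\le N(v),\qquad N(v-\varepsilon)\le\lceil 7\,\mathfrak I(v)/\varepsilon\rceil .
$$
No product structure is assumed, and the order $1/\varepsilon$ cannot be improved. Mutual information cannot replace $\mathfrak I$ here: it can tend to zero while the number of signals needed tends to infinity.

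Our second result concerns the uniform prior on $q$ symbols. Among senders with informativeness at most $I$, the worst loss caused by a limit of $K$ signals is of order
$$
e^{-\Theta(K/I)}+\frac Iq\sqrt{\frac IK\ln\frac{2q}K},
$$
provided $4\le I\le K\le c_0q$ for an absolute constant $c_0$ (Theorems 4.3 and 4.6). The first term is familiar from lossy source coding. The second is the cost of keeping the receiver's trust. It follows that the optimal factor for the uniform prior is $\Theta(\varepsilon^{-2/3})$.

Thus the worst-case redundancy is $\log(1/\varepsilon)+O(1)$ for arbitrary priors and $\frac23\log(1/\varepsilon)+O(1)$ for the uniform prior. For a decoder who simply follows instructions, random coding gives $\log\log(1/\varepsilon)+O(1)$.

Our third result allows arbitrary receivers (Theorem 5.2). The infimum of the rates at which a noiseless link can asymptotically replace a discrete memoryless channel $W$ in every persuasion game is
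$$
\max_P\ \sum_y PW(y)\ln\frac{\max_aW(y|a)}{PW(y)},
$$
where $PW$ is the output distribution induced by the input distribution $P$. This rate is already necessary for receivers who guess the symbol. If in addition the prior is uniform, the answer drops to the Shannon capacity.

### 1.2 Related work and organization

The model is an instance of Bayesian persuasion [2]. Its deterministic version is studied in [3], and the version in which the receiver commits is studied in [4].

For general persuasion with a limited number of signals, Dughmi, Kempe and Qiang [5] prove hardness of approximation. Gradwohl et al. [6] give algorithms for symmetric and independent instances, and Aybas and Turkel [7] describe optimal policies geometrically. The closest coding theorem is that of Le Treust and Tomala [8]. They consider many independent copies of a game with additive payoffs, where mutual information and Shannon capacity are the relevant quantities. Our results concern a single game with no such structure.

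The logarithm of our leakage functional is the maximal leakage of Issa, Wagner and Kamath [9]. The same functional governs channel simulation with non-signalling assistance [10]. Theorem 5.2 is a counterpart of the reverse Shannon theorem [11]. Its formula is an average of pointwise maximal leakage [12], and expressions of this form appear in Rényi resolvability [13].

Several tools are borrowed. Under the uniform prior, the trust constraints define a facility location relaxation [14], and sampling from such relaxations is standard [15]. We use dependent rounding [16] and partial colouring [17, 18]. The idea of shrinking a support by repeatedly multiplying weights by a partial colouring is used by Reis and Rothvoss [19]. The additional difficulty here is to restore the trust constraints exactly, at a cost that can be far smaller than the sampling error.

Section 2 formulates the problem. Section 3 proves the coding theorem, Section 4 treats the uniform prior, and Section 5 treats general receivers and noisy channels. Section 6 concludes.

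## 2. Problem formulation

### 2.1 Notation

We write $a^+=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. The *leakage* of a nonnegative matrix $W(y|a)$ is
$$
L(W)=\sum_y\max_aW(y|a).
$$
We call $W(\cdot|a)$ a row and $W(y|\cdot)$ a column.

### 2.2 Sender-receiver game

A symbol $X$ is drawn from an alphabet $\mathcal X$ of size $q$ according to a common prior $p$ with full support. The sender commits to a policy $\pi(y|x)$ with finitely many signals. The receiver maximizes the probability of recovering $X$, so on seeing $y$ he chooses a maximizer of $p(x)\pi(y|x)$.

If $x$ is recovered as $z$, the sender obtains $u(z,x)\in[0,1]$. This normalization differs from that of [1] by a positive factor and an additive function of $x$, neither of which affects optimal policies.

Let $\underline U(\pi)$ be her expected utility under the best response that is worst for her. Let $U_K^*$ be the supremum of $\underline U(\pi)$ over policies with at most $K$ signals. The *Stackelberg game value* is $U^*=\sup_KU_K^*$. For $v\le U^*$, put
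$$
N(v)=\min\{K:U_K^*\ge v\}.
$$

### 2.3 Trust constraints and informativeness

A *kernel* is a nonnegative matrix $\mu(z|x)$ on $\mathcal X\times\mathcal X$ whose rows sum to at most one. It is *complete* if they sum to one. It is *trustworthy* if
$$
p(x)\mu(z|x)\le p(z)\mu(z|z)\qquad\text{for all }x,z. \tag{1}
$$
Its value is $V(\mu)=\sum_{x,z}p(x)\mu(z|x)u(z,x)$. Every row sum is at most $L(\mu)$. Hence $V(\mu)\le L(\mu)$, and $L(\mu)\ge1$ for complete kernels.

The following lemma adapts the argument of [1] so as to count signals.

**Lemma 2.1.**

1. For every policy $\pi$ with at most $K$ signals there is a complete trustworthy kernel $\mu$ with at most $K$ nonzero columns and $V(\mu)\ge\underline U(\pi)$.
2. If a trustworthy kernel $\nu$ has fewer than $K$ nonzero columns, then $U_K^*\ge V(\nu)$.

*Proof.* For part 1, take a deterministic best response $\sigma$ and put $\mu(z|x)=\sum_{y:\sigma(y)=z}\pi(y|x)$. Summing the receiver's optimality conditions over these $y$ gives (1).

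For part 2, use one signal for each nonzero column. Put $\pi(z|z)=\nu(z|z)$, and $\pi(z|x)=(1-\delta)\nu(z|x)$ for $x\ne z$. Send all remaining probability to one extra signal. By (1), a nonzero column has $\nu(z|z)>0$, so $z$ is the unique best response to signal $z$. Since $u\ge0$, we get $\underline U(\pi)\ge(1-\delta)V(\nu)$. Let $\delta\downarrow0$. ∎

In particular, $U^*=U^*_{q+1}$ is the maximum of $V$ over complete trustworthy kernels.

**Definition 2.1** (Informativeness). For $v\le U^*$, let
$$
\mathfrak I(v)=\min\{L(\mu):\ \mu\text{ complete and trustworthy},\ V(\mu)\ge v\},
$$
and let $\mathfrak I=\mathfrak I(U^*)$.

This is a linear program once a variable is introduced for each column maximum. For the uniform prior, (1) gives $L(\mu)=\sum_z\mu(z|z)$, so $\mathfrak I$ is exactly the value of the program for informativeness in [1].

## 3. A coding theorem for informativeness

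### 3.1 Reweighting the signals

Multiplying a column by a nonnegative number preserves (1). We will multiply most columns by zero and enlarge the others. This disturbs the row sums, and normalizing the rows could violate (1). We therefore treat the reweighted entries as capacities.

Fix a trustworthy kernel $\mu$ and write $d_x=\mu(x|x)$. For weights $t\in\mathbb R_+^{\mathcal X}$ and $s\in[0,1]$, define
$$
d_x^t=\min\{1,t_xd_x\},\qquad m^t(x,s)=\sum_{z\ne x:\ u(z,x)>s}t_z\,\mu(z|x),
$$
and
$$
F_x(t)=d_x^t\,u(x,x)+\int_0^1\min\{1-d_x^t,\ m^t(x,s)\}\,ds .
$$
Write $m(x,s)$ for $m^{\mathbf 1}(x,s)$. Since $m(x,s)\le1-d_x$, we have $V(\mu)=\sum_xp(x)F_x(\mathbf 1)$.

**Lemma 3.1.** Let $t$ have fewer than $K$ nonzero entries. Suppose that $t_zd_z\le1$ for all $z$, or that the prior is uniform. Then $U_K^*\ge\sum_xp(x)F_x(t)$.

*Proof.* Put $\nu(x|x)=d_x^t$. Go through the symbols $z\ne x$ in decreasing order of $u(z,x)$. Give $\nu(z|x)$ as much mass as possible, subject to $\nu(z|x)\le t_z\mu(z|x)$ and to the row sum being at most one.

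The mass given to $\{z\ne x:u(z,x)>s\}$ is then $\min\{1-d_x^t,m^t(x,s)\}$. Hence $V(\nu)=\sum_xp(x)F_x(t)$.

If $t_zd_z\le1$, then
$$
p(x)\nu(z|x)\le t_zp(x)\mu(z|x)\le t_zp(z)d_z=p(z)\nu(z|z).
$$
Otherwise the prior is uniform and $\nu(z|z)=1$, so (1) holds as well. Apply Lemma 2.1. ∎

**Lemma 3.2** (Dependent rounding [16]). For every $r\in[0,1]^n$ there is a random $\xi\in\{0,1\}^n$ with $\mathbb E\xi_i=r_i$, with $\mathbb E\xi_i\xi_j\le r_ir_j$ for $i\ne j$, and with $\sum_i\xi_i\le\lceil\sum_ir_i\rceil$ always.

### 3.2 The number of signals

**Theorem 3.3.** For every prior, every trustworthy kernel $\mu$ and every integer $K\ge1$,
$$
U_K^*\ge V(\mu)-\frac{7L(\mu)}K .
$$

*Proof.* Write $L=L(\mu)$ and assume $L>0$. We first show that
$$
U_{2k}^*\ge V(\mu)-3L/k\qquad\text{for every integer }k\ge1. \tag{2}
$$
We may assume $2L\le k$, since otherwise the right side is negative.

*Choice of weights.* Let $\lambda_z=\max_x\mu(z|x)$. Call $z$ *heavy* if $p(z)>1/k$ or $\lambda_z\ge L/k$. Call it *light* if it is not heavy and $\lambda_z>0$. For light $z$ put $r_z=k\lambda_z/L<1$, and draw $\xi$ from Lemma 3.2. Set
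$$
t_z=1\ \text{ for heavy }z,\qquad t_z=2\xi_z/r_z\ \text{ for light }z,
$$
and $t_z=0$ otherwise. For light $z$ we have $t_zd_z\le2L/k\le1$.

At most $k-1$ symbols have $p(z)>1/k$. If $n_1$ symbols have $\lambda_z\ge L/k$, then $n_1+\sum_{z\text{ light}}r_z\le k$. Hence $t$ has at most $2k-1$ nonzero entries, and Lemma 3.1 applies to every outcome.

*Expected loss.* Since $m\le1-d_x$,
$$
\min\{1-d_x^t,m^t\}\ge m-(d_x^t-d_x)^+-(m-m^t)^+ . \tag{3}
$$
The first error term vanishes unless $x$ is light. In that case its expectation is at most $2\lambda_x$, and $p(x)\le1/k$. Its total contribution is therefore at most $2L/k$.

For the second error term, fix $x$ and $s$. Let $\rho$ and $S$ be the contributions of light symbols to $m(x,s)$ and $m^t(x,s)$ respectively. Then $m-m^t=\rho-S$ and $\mathbb ES=2\rho$. By negative correlation,
$$
\operatorname{Var}S\le\sum_z\frac{4\mu(z|x)^2}{r_z}\le\frac{4L\rho}k,
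$$
where the sum is over the light symbols counted in $\rho$. If $\rho=0$ there is no error. Otherwise $(\rho-S)^+\le(S-2\rho)^2/(4\rho)$, so $\mathbb E(m-m^t)^+\le L/k$.

Finally, $\mathbb Ed_x^t\ge d_x$. Integrating (3) and averaging over $x$ gives $\mathbb E\sum_xp(x)F_x(t)\ge V(\mu)-3L/k$. This proves (2).

For $K\ge7$, take $k=\lfloor K/2\rfloor\ge3K/7$. For $K<7$, the theorem follows from $V(\mu)\le L$. ∎

**Corollary 3.4** (Coding theorem). For every prior, every $v\le U^*$ and every $\varepsilon>0$,
$$
\mathfrak I(v)\le N(v),\qquad N(v-\varepsilon)\le\lceil7\,\mathfrak I(v)/\varepsilon\rceil .
$$

*Proof.* A kernel with at most $K$ nonzero columns has leakage at most $K$. If $U_K^*\ge v$, Lemma 2.1 and compactness give a complete trustworthy kernel with $L\le K$ and $V\ge v$. This is the first inequality. The second is Theorem 3.3 applied to a minimizer in Definition 2.1. ∎

For any sequence of games and any targets $v_n\le U^*$ of the $n$th game, it follows that
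$$
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{\ln N_n(v_n-\varepsilon)}n
=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{\ln\mathfrak I_n(v_n-\varepsilon)}n .
$$
The sources need not be memoryless, and the utilities need not be additive.

### 3.3 Illustrative examples

*Example 3.1 (the order $1/\varepsilon$ is necessary).* Let $1\le I\le K$ and $\rho=(I-1)/(2K)$. Take $\mathcal X=\{0,1,\dots,2K\}$. Let the prior be proportional to $1-\rho$ at $0$ and to $1$ elsewhere. Let $u(z,x)=1$ if $z\in\{0,x\}$, and $u(z,x)=0$ otherwise.

The trust constraints force $\mu(0|x)\le1-\rho$ for $x\ne0$. So value one requires $\mu(0|0)=1$ and $\mu(x|x)\ge\rho$. The kernel with $\mu(0|0)=1$, $\mu(0|x)=1-\rho$ and $\mu(x|x)=\rho$ attains it. Hence $U^*=1$ and $\mathfrak I=1+2K\rho=I$.

With at most $K$ nonzero columns, at least $K$ symbols $x\ne0$ have $\mu(x|x)=0$, and each loses at least $\rho$. Therefore
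$$
U^*-U_K^*\ge\frac{K\rho}{2K+1}=\frac{\mathfrak I-1}{4K+2}.\qquad\square
$$

*Example 3.2 (mutual information does not control the number of signals).* Take $n$ ordinary symbols, each of probability $1/(n+1)$, and $n^2$ decoys, each of probability $1/(n^2(n+1))$. The sender gets one if a decoy is recovered and zero otherwise.

Map each decoy to itself and each ordinary symbol to a uniformly random decoy. This kernel is trustworthy and has value one. Its mutual information is $2\ln n/(n+1)$, which tends to zero.

However, (1) allows an ordinary symbol to be recovered as a given decoy with probability at most $1/n^2$. Thus $U_K^*\le K/n^2+1/(n+1)$, and the number of signals needed for value $1/2$ is of order $n^2$. Here $\mathfrak I=n^2$. $\square$

## 4. The uniform prior

Example 3.1 relies on a symbol that is less likely than the others. In this section the prior is uniform, as in [1], and the answer is different. For $1\le K\le q$ put
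$$
\Psi(q,I,K)=\frac Iq\sqrt{\frac IK\ln\frac{2q}K}
=\Big(\frac IK\Big)^{3/2}\,\frac Kq\sqrt{\ln\frac{2q}K}\ \le\ \Big(\frac IK\Big)^{3/2}. \tag{4}
$$

The plan is to reweight the columns so that all capacities change by at most some $\eta$, and then to enlarge every column by a factor $1+O(\eta)$. The enlargement covers the shortfalls. Its price is the additional truth told on the diagonal, which has probability only $O(\eta I/q)$.

### 4.1 An upper bound on the loss

**Lemma 4.1** (Lovett and Meka [18]). Let $v_j\in\mathbb R^n$ and $c_j\ge0$ be countably many vectors and thresholds with $\sum_je^{-c_j^2/16}\le n/16$. There is $\chi\in[-1,1]^n$ with at least $n/2$ entries in $\{-1,1\}$ such that $|\langle\chi,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.

The statement in [18] has finitely many constraints and entries of modulus at least $1-\delta$, for any small $\delta>0$. The form above follows by compactness.

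**Lemma 4.2.** There is an absolute constant $C_0$ with the following property. Let $\mu$ be complete and trustworthy with leakage $L$, let $K\le q$, and suppose that
$$
\eta:=C_0\sqrt{(L/K)\ln(2q/K)}\le1 .
$$
For every linear functional $G$ on $\mathbb R^{\mathcal X}$ there is $t\ge0$ with fewer than $K$ nonzero entries such that
$$
\sum_zt_zd_z=L,\qquad G(t-\mathbf 1)=0, \tag{5}
$$
$$
|m^t(x,s)-m(x,s)|\le\eta,\qquad|t_x-1|\,d_x\le\eta\qquad\text{for all }x,s. \tag{6}
$$

*Proof.* For each $x$, divide $[0,1]$ into consecutive intervals $J_{xz}$ of lengths $\mu(z|x)$. List the symbols $z\ne x$ in decreasing order of $u(z,x)$, and put $x$ last. Let $M_x^t$ be the measure with density $t_z$ on $J_{xz}$. For (6), it suffices that
$$
|M_x^t(B)-M_x^{\mathbf 1}(B)|\le\eta\qquad\text{for every }x\text{ and every interval }B. \tag{7}
$$
We start at $t=\mathbf 1$ and shrink the support in rounds.

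*One round.* Suppose $t$ satisfies (5) and (7) and has $n\ge K$ nonzero entries. Then $M_x^t([0,1])\le2$. Since $L\ge1$ and $\eta\le1$, a large $C_0$ ensures $n\ge128$. Let
$$
Z=\{z:\ t_z>0,\ t_zd_z\le2L/n\}.
$$
By (5), $|Z|\ge n/2$.

For each $x$, bisect $[0,1]$ repeatedly into intervals of equal $M_x^t$-measure. Level $r\ge0$ consists of $2^r$ pieces. To a piece $B$ at level $r$ attach the vector and threshold
$$
v=\big(M_x^t(B\cap J_{xz})\big)_{z\in Z},\qquad c_r=4\sqrt{\ln(128\cdot4^rq/n)} .
$$
By (1), each entry of $v$ is at most $t_zd_z\le2L/n$. The entries sum to at most $2^{1-r}$. Hence $\|v\|_2^2\le4L2^{-r}/n$.

Add the two vectors $(t_zd_z)_{z\in Z}$ and $(t_zg_z)_{z\in Z}$ with threshold zero, where $g_z$ are the coefficients of $G$. The sum in Lemma 4.1 equals
$$
2+q\sum_{r\ge0}2^r\frac n{128\cdot4^rq}=2+\frac n{64}\le\frac{|Z|}{16}.
$$
Take $\chi$ from that lemma. After changing its sign if necessary, at least $n/8$ entries equal $-1$. Replace $t_z$ by $t_z(1+\chi_z)$ for $z\in Z$. This preserves (5) and leaves at most $7n/8$ nonzero entries.

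Up to a null set of the old measure, every interval is a disjoint union of pieces, at most two from each level. Such null sets are also null for the new measure. So the measure of any interval changes by at most
$$
2\sum_{r\ge0}c_r\sqrt{4L2^{-r}/n}\le C_1\sqrt{(L/n)\ln(2q/K)}
$$
for an absolute constant $C_1$. Here we used $\ln(128\cdot4^rq/n)\le(7+2r)\ln(2q/K)$.

*All rounds.* The support sizes at the start of the rounds are at least $K$ and decrease geometrically. At any stage, the accumulated change is at most
$$
C_1\sqrt{(L/K)\ln(2q/K)}\ \sum_{i\ge0}(7/8)^{i/2}\le\eta,
$$
provided $C_0\ge16C_1$. Thus (7) is maintained until fewer than $K$ nonzero entries remain. ∎

**Theorem 4.3.** Let the prior be uniform and $1\le K\le q$. If $\mu$ is complete and trustworthy with $L(\mu)\le I$, then
$$
U_K^*\ge V(\mu)-C\big(e^{-cK/I}+\Psi(q,I,K)\big).
$$

*Proof.* The error term increases with $I$, so assume $I=L=L(\mu)$. Let $\eta$ be as in Lemma 4.2.

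**Case 1: $\eta\le1/40$.** Write $\delta_x=(t_x-1)d_x$. For each $x$ with $d_x\le1/2$ define
$$
G_x(t-\mathbf 1)=\delta_xu(x,x)+\int_{\{s:\,m(x,s)<1/4\}}\big(m^t(x,s)-m(x,s)\big)\,ds-\int_{\{s:\,m(x,s)\ge1/4\}}\delta_x\,ds .
$$
This is a linear functional of $t-\mathbf 1$ whose coefficients depend only on $\mu$ and $u$. Apply Lemma 4.2 with $G=\sum_{x:d_x\le1/2}G_x$. Put
$$
\tau=(1+10\eta)t,\qquad e_x=10\eta\,t_xd_x .
$$
By (5), $\sum_xe_x=10\eta L$.

Suppose first that $d_x\le1/2$. By (6), $\tau_xd_x\le(1+10\eta)(1/2+\eta)\le2/3$, so
$$
d_x^\tau=d_x+\delta_x+e_x\le2/3 .
$$
We bound the integrand of $F_x(\tau)$ in two ranges of $s$.

- If $m<1/4$, then $m^t\le1/3\le1-d_x^\tau$. The integrand is at least $m^t$.
- If $m\ge1/4$, then $m^\tau\ge(1+10\eta)(m-\eta)\ge m+\eta\ge m-\delta_x$. Also $1-d_x^\tau\ge m-\delta_x-e_x$. The integrand is at least $m-\delta_x-e_x$.

Consequently
$$
F_x(\tau)\ge F_x(\mathbf 1)+G_x(t-\mathbf 1)-e_x .
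$$

Suppose next that $d_x>1/2$. There are fewer than $2L$ such symbols. We have $d_x-\eta\le d_x^\tau\le d_x+\eta+e_x$ and $m^\tau\ge m-\eta$, so
$$
F_x(\tau)\ge F_x(\mathbf 1)-2\eta-e_x .
$$

Sum over all $x$. The terms $G_x$ cancel by (5), and Lemma 3.1 gives
$$
U_K^*\ge V(\mu)-14\eta L/q=V(\mu)-14C_0\Psi(q,L,K).
$$

**Case 2: $\eta>1/40$.** Then $\ln(2q/K)>cK/L$, so $K/q\le2e^{-cK/L}$.

Draw $K-1$ symbols independently from the distribution $d_z/L$, and let $S$ be the set drawn. Map each member of $S$ to itself, and each other symbol $x$ to a maximizer of $u(\cdot,x)$ in $S$. If $S$ is empty, use the zero kernel. The resulting kernel is trustworthy.

Fix $x$ and $s$. Let $A=\{z:u(z,x)>s\}$ and $\beta=\mu(A|x)\le1$. By (1), $\sum_{z\in A}d_z\ge\beta$, so
$$
\Pr(S\cap A\ne\emptyset)\ge1-e^{-(K-1)\beta/L}\ge\beta\big(1-e^{-(K-1)/L}\big).
$$
Integrate over $s$ and average over $x$. The members of $S$ lose at most a further $K/q$ in total. The expected loss is therefore at most $e^{-(K-1)/L}+K/q\le Ce^{-cK/L}$. Lemma 2.1 completes the proof. ∎

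### 4.2 A matching lower bound

We construct a sender whose near-optimal policies must spread a little truth over many signals. The first lemma shows that a short list of signals leaves some symbols with too little capacity, however the signals are weighted.

**Lemma 4.4.** Let $\xi_1,\dots,\xi_K$ be independent Bernoulli variables of mean $\theta\in(0,1/2]$. For all $d\in\mathbb R_+^K$ and $\eta\in[0,1]$,
$$
\Pr\Big(\sum_id_i\xi_i\le(1-\eta)\theta\sum_id_i\Big)\ge2^{-12}e^{-2\eta^2K\theta}.
$$

*Proof.* Call the event $E$ and the original law $P$. Let $Q$ be the product law with mean $\theta'=(1-\eta)\theta$. By Cauchy–Schwarz,
$$
Q(E)^2\le P(E)\,\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=P(E)\Big(1+\frac{\eta^2\theta}{1-\theta}\Big)^K\le P(E)\,e^{2\eta^2K\theta}.
$$
It suffices to show that $Q(E)\ge1/64$. This is clear if $\theta'=0$.

Otherwise sort the weights in decreasing order, padding with zeros if needed. Put $h=\lfloor1/\theta'\rfloor$ and $b=d_h$. Under $Q$, the first $h$ variables all vanish with probability at least $1/4$. Moreover $\theta'\sum_{i\le h}d_i\ge b/2$. By independence, it remains to show that
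$$
Z=\sum_{i>h}d_i(\xi_i-\theta')\quad\text{satisfies}\quad Q(Z\le b/2)\ge1/16 .
$$
We may assume $b>0$. Let $\sigma^2$ be the variance of $Z$. If $\sigma\le b$, Cantelli's inequality gives $Q(Z>b/2)\le4/5$.

If $\sigma>b$, then $\mathbb EZ^4\le3\sigma^4+b^2\sigma^2\le4\sigma^4$, and Hölder's inequality gives $\mathbb E|Z|\ge\sigma/2$. Since $Z$ has mean zero,
$$
\sigma/4\le\mathbb E(-Z)^+\le\sigma\sqrt{Q(Z<0)} .
$$
Hence $Q(Z<0)\ge1/16$. ∎

To handle all weight vectors at once, we use the following form of Vapnik's relative deviation inequality.

**Lemma 4.5** ([20]). Let $\mathcal E$ be a family of events in a finite probability space, each of probability at least $\gamma$. Suppose it induces at most $\Pi$ subsets on any $2n$ points. With probability at least $1-4\Pi e^{-n\gamma/16}$, a sample of $n$ independent points has at least $n\gamma/2$ points in every member of $\mathcal E$.

**Theorem 4.6.** There is an absolute constant $c_0>0$ with the following property. Whenever $4\le I\le K\le c_0q$, there is a $\{0,1\}$-valued utility on $q$ equally likely symbols with $\mathfrak I\le I$ and
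$$
U^*-U_K^*\ge c\big(e^{-10K/I}+\Psi(q,I,K)\big).
$$

*Proof.* We take $c_0$ sufficiently small throughout. Put
$$
r=\frac I2,\qquad\theta=\frac1r,\qquad\eta=\min\Big\{1,\sqrt{\frac{\ln(q/K)}{4K\theta}}\Big\},\qquad\gamma=2^{-12}e^{-2\eta^2K\theta}.
$$
Then $\theta\le1/2$, $\eta^2K\theta\ge1$ and $\gamma\ge2^{-12}\sqrt{K/q}$.

*The utility.* Divide the alphabet into a symbol $o$, a set of $n_s\ge q/3$ *sites*, and a set of $n_c\ge q/3$ *clients*. For each client $x$, draw a set $B_x$ by including every site independently with probability $\theta$. Call $x$ *active* if $|B_x|\ge(1-\eta/4)n_s\theta$.

For an active client, let $u(z,x)=1$ exactly when $z\in B_x$. For every other symbol, let $u(z,x)=1$ exactly when $z=o$.

*A good realization.* For a nonnegative vector $d$ on the sites with at most $K$ nonzero entries, let $E_d$ be the event that a random set $B$ satisfies
$$
\sum_{z\in B}d_z\le(1-\eta)\theta\sum_zd_z . \tag{8}
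$$
Lemma 4.4 gives $\Pr(E_d)\ge\gamma$. For a fixed support, these events are homogeneous halfspaces in the $K$ variables $\mathbf 1_{z\in B}-(1-\eta)\theta$, so they have VC dimension at most $K$. By Sauer's lemma, the whole family induces at most
$$
\binom{n_s}K(2en_c/K)^K\le(2eq/K)^{2K}
$$
subsets on $2n_c$ points. Since $n_c\gamma\ge cK\sqrt{q/K}$, the failure probability in Lemma 4.5 is at most $1/4$.

By the Chernoff bound, a client is inactive with probability at most $e^{-\eta^2n_s\theta/32}$. This is at most $\gamma/16$, because $\eta^2K\theta\ge1$ and $n_s/K$ is large. By Markov's inequality, at most $n_c\gamma/4$ clients are inactive with probability at least $3/4$.

We can therefore fix the sets $B_x$ so that, for every such $d$, at least $M=n_c\gamma/4$ active clients satisfy (8). Note that $M\ge cK\sqrt{q/K}\ge8r$.

*The unrestricted sender.* Call $q(1-V(\mu))$ the *regret* of a complete kernel $\mu$. Give each site the diagonal entry $1/((1-\eta/4)n_s\theta)$, which is at most one. Map each active client uniformly onto $B_x$, and send all remaining mass to $o$. This kernel is trustworthy, and its regret is
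$$
\frac r{1-\eta/4}\le r\Big(1+\frac\eta3\Big). \tag{9}
$$
Since $u(x,x)=0$ for $x\ne o$, every complete trustworthy kernel has regret at least $L(\mu)-1$. Hence $\mathfrak I\le1+4r/3\le I$.

*The restricted sender.* Let $\mu$ be complete and trustworthy with at most $K$ nonzero columns. Let $d$ be its diagonal on the sites, and put $w=\theta\sum_zd_z$. By (1), an active client $x$ yields utility at most $\sum_{z\in B_x}d_z$. The regret of $\mu$ is therefore at least
$$
rw+M\big(1-(1-\eta)w\big)^+\ge\min\Big\{M,\frac r{1-\eta}\Big\}, \tag{10}
$$
where $r/0=\infty$. By Lemma 2.1, comparing (9) with (10) bounds $q(U^*-U_K^*)$ from below.

If $\eta<1$, then (10) is at least $r(1+\eta)$, so
$$
U^*-U_K^*\ge\frac{2r\eta}{3q}\ge c\Psi .
$$
In this case $K/q>e^{-8K/I}$, and (4) gives $\Psi\ge e^{-10K/I}$.

If $\eta=1$, then
$$
U^*-U_K^*\ge\frac M{2q}\ge\frac\gamma{24}.
$$
In this case $2^{12}\gamma=e^{-4K/I}\ge\sqrt{K/q}\ge\Psi$. Both cases give the stated bound. ∎

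**Corollary 4.7.** For the uniform prior, $v\le U^*$ and $0<\varepsilon\le1$,
$$
N(v-\varepsilon)\le C\varepsilon^{-2/3}\,\mathfrak I(v).
$$
Conversely, for every $I\ge4$ and every sufficiently small $\varepsilon$, some game with uniform prior has $\mathfrak I\le I$ and $N(U^*-\varepsilon)\ge c\,\varepsilon^{-2/3}I$.

*Proof.* By Theorem 4.3 and (4), the loss with $K\le q$ signals is at most $C(\mathfrak I(v)/K)^{3/2}$. With $K>q$ there is no loss. This gives the first claim.

For the second, apply Theorem 4.6 with $q=\lceil K/c_0\rceil$. The loss is at least $c(I/K)^{3/2}$. It exceeds $\varepsilon$ when $K=\lfloor c'I\varepsilon^{-2/3}\rfloor$ for a small absolute constant $c'$, and this $K$ is at least $I$ for small $\varepsilon$. ∎

## 5. General receivers and noisy channels

A *general game* consists of a finite alphabet, a prior, and a function $\phi$ from posteriors to $[0,1]$. The value of a policy is the expectation of $\phi$ at the receiver's posterior. This covers any receiver utility and any tie-breaking rule that depends on the posterior. The games of Section 2, which we now call *guessing games*, are a special case.

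Given a finite channel $W(y|a)$ with input set $\mathcal A$, the sender commits to a randomized map from symbols to inputs, and the receiver sees only the output. Let $U^*(W)$ be the supremum of her value. We define $U_K^*$ as before.

### 5.1 Preserving posteriors

A general receiver may react to any change in the posterior. The next bound therefore keeps posteriors unchanged, and pays a logarithmic factor for doing so.

**Proposition 5.1.** Let $T$ be a nonempty set of reachable outputs with $W(T|a)\ge1-\delta$ for all $a$, and let $L_T=\sum_{y\in T}\max_aW(y|a)$. If $0<\varepsilon<1$ and
$$
K\ge2+3\varepsilon^{-2}L_T\ln(|\mathcal A|+1),
$$
then $U_K^*\ge U^*(W)-\delta-2\varepsilon$ in every general game.

*Proof.* Fix a policy over $W$ with value $V$. Let $\pi(y|x)$ be the induced law of the output, $P(y)$ its marginal, and $\phi_y$ the payoff at output $y$. Put $\lambda_y=\max_aW(y|a)$.

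Draw $k=K-1$ outputs $Y_i$ independently from the distribution $\lambda_y/L_T$ on $T$. The variables $W(Y_i|a)/\lambda_{Y_i}$ and $P(Y_i)\phi_{Y_i}/\lambda_{Y_i}$ lie in $[0,1]$. Both have mean at most $1/L_T$, and the second has mean at least $(V-\delta)/L_T$. By Chernoff bounds, each of the $|\mathcal A|+1$ inequalities
$$
\frac{L_T}k\sum_i\frac{W(Y_i|a)}{\lambda_{Y_i}}\le1+\varepsilon\quad(a\in\mathcal A),\qquad
\frac{L_T}k\sum_i\frac{P(Y_i)\phi_{Y_i}}{\lambda_{Y_i}}\ge V-\delta-\varepsilon
$$
fails with probability at most $e^{-\varepsilon^2k/(3L_T)}<1/(|\mathcal A|+1)$. Fix a sample satisfying all of them.

For a sampled output $y$, let $t_y=L_T\,|\{i:Y_i=y\}|/((1+\varepsilon)k\lambda_y)$. Given $x$, send signal $y$ with probability $t_y\pi(y|x)$. Each row of $\pi$ is a mixture of rows of $W$, so these probabilities sum to at most one. Send the remainder to one extra signal.

The sampled signals have their original posteriors. The new value is therefore at least $(V-\delta-\varepsilon)/(1+\varepsilon)\ge V-\delta-2\varepsilon$. ∎

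Taking $W$ to be a policy itself shows that, in a general game with $q\ge2$, a policy of leakage $L$ can be matched within $\varepsilon$ using $O(L\varepsilon^{-2}\ln q)$ signals. Unlike in Theorem 3.3, the dependence on $q$ cannot be removed.

*Example 5.1.* Let the symbols be the $n$-element subsets of $\{1,\dots,2n\}$, with the uniform prior. Let $\beta_j$ be uniform on the sets containing $j$. Put $\phi=1$ at the posteriors $\beta_j$ and $\phi=0$ elsewhere.

Naming a uniformly random element of $x$ has value one and leakage two. With at most $n$ signals, some symbol $x$ contains every $j$ for which $\beta_j$ is induced. Each such posterior gives $x$ twice its prior probability, so the value is at most $1/2$. Note that $n\ge\frac12\log_2q$. $\square$

### 5.2 The exchange rate of a channel

Let $W$ be a discrete memoryless channel, with unreachable outputs removed, and let $W^n$ denote $n$ uses of it.

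**Definition 5.1.** The *exchange rate* of $W$ for a class of games is the infimum of all $R\ge0$ such that
$$
\limsup_{n\to\infty}\ \sup_{\text{games in the class}}\Big(U^*(W^n)-U^*_{\lceil e^{nR}\rceil}\Big)\le0 .
$$

Write $C_{\rm Sh}$ for the Shannon capacity of $W$, put $\lambda_y=\max_aW(y|a)$, and define
$$
f(Q)=\sum_yQ(y)\ln\frac{\lambda_y}{Q(y)},\qquad C_{\rm P}=\max_Pf(PW).
$$

**Theorem 5.2.**

1. The exchange rate is $C_{\rm P}$ both for general games and for guessing games with arbitrary priors.
2. The exchange rate is $C_{\rm Sh}$ for guessing games with uniform prior.

*Proof.* *Part 1, upper bound.* Let $T_n$ consist of the output sequences whose empirical distribution is within $n^{-1/3}$, in each coordinate, of some $PW$. Chebyshev's inequality gives $W^n(T_n|a)\to1$ uniformly in $a\in\mathcal A^n$.

The sequences with empirical distribution $Q$ number at most $e^{nH(Q)}$, so they contribute at most $e^{nf(Q)}$ to $L_{T_n}$. There are polynomially many empirical distributions, and $f$ is continuous. Hence $L_{T_n}\le e^{n(C_{\rm P}+o(1))}$. Since $\ln(|\mathcal A|^n+1)=O(n)$, Proposition 5.1 shows that every $R>C_{\rm P}$ suffices for general games.

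*Part 1, lower bound.* Let $0\le R<R'<C_{\rm P}$. Choose $P$ attaining $C_{\rm P}$ and put $Q=PW$. Form a guessing game with one decoy of prior weight $1$ for each $a\in\mathcal A^n$. Add enough ordinary symbols, each of weight $e^{nR'}$, that the decoys have total probability at most $1/n$. The sender gets one exactly when a decoy is recovered.

Over $W^n$, let decoy $a$ send $a$, and let ordinary symbols send independent inputs with law $P$. At output $y$, the most likely decoy has posterior weight $\prod_i\lambda_{y_i}$. Each ordinary symbol has weight $e^{nR'}\prod_iQ(y_i)$. Given an ordinary symbol,
$$
\frac1n\sum_i\ln\frac{\lambda_{Y_i}}{Q(Y_i)}\longrightarrow C_{\rm P}>R'
$$
in probability. So $U^*(W^n)\to1$.

By (1), an ordinary symbol is recovered as any given decoy with probability at most $e^{-nR'}$. With $K=\lceil e^{nR}\rceil$ signals, Lemma 2.1 therefore gives $U_K^*\le Ke^{-nR'}+1/n\to0$.

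*Part 2, upper bound.* Let $C_{\rm Sh}<R'<R$, and let $Q$ be the capacity-achieving output distribution. It satisfies $D(W(\cdot|a)\,\|\,Q)\le C_{\rm Sh}$ for all $a$. Chebyshev's inequality applied to the log-likelihood ratio gives
$$
\sum_y\min\{W^n(y|a),\ e^{nR'}Q^n(y)\}\ge1-o(1)
$$
uniformly in $a\in\mathcal A^n$. By concavity, the same holds for mixtures of the rows of $W^n$.

Fix a policy with output law $\pi(y|x)$ and a deterministic best response $\sigma$. Put
$$
\mu(z|x)=\sum_{y:\sigma(y)=z}\min\{\pi(y|x),\ e^{nR'}Q^n(y)\}.
$$
Truncation preserves weak inequalities within a column. Since the prior is uniform, $\mu$ is trustworthy. It has $L(\mu)\le e^{nR'}$ and $V(\mu)\ge\underline U(\pi)-o(1)$. By Theorem 3.3, passing to $\lceil e^{nR}\rceil$ signals loses at most a further $7e^{-n(R-R')}$.

*Part 2, lower bound.* Let $0\le R<R'<C_{\rm Sh}$. Take $q=\lceil e^{nR'}\rceil$ equally likely symbols and $u(z,x)=\mathbf 1_{z=x}$. The channel coding theorem gives $U^*(W^n)\to1$, whereas $U_K^*\le K/q\to0$ for $K=\lceil e^{nR}\rceil$. ∎

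For a binary symmetric channel with crossover probability $\alpha\le1/2$, we get $C_{\rm P}=\ln(2(1-\alpha))$. At $\alpha=0.11$ the Shannon capacity is about $0.50$ bits, while $C_{\rm P}$ is about $0.83$ bits. The proof explains the difference. An unlikely symbol need not be transmitted reliably to be useful to the sender. It need only be the best explanation of what the receiver sees.

## 6. Conclusion

For a receiver who guesses the source symbol, informativeness measures the number of signals needed to persuade, up to a factor that depends only on the tolerated loss. The worst-case factor has order $1/\varepsilon$ for arbitrary priors and $\varepsilon^{-2/3}$ for the uniform prior. The same notion of leakage determines how many noiseless bits can replace a memoryless channel in every persuasion game.

We have not determined the best constants in the one-shot bounds. We also leave open the opposite exchange: the largest noiseless rate that a given noisy channel can replace in every game.

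## References

1. R. Deori and A. A. Kulkarni. Informativeness and trust in Bayesian persuasion. arXiv preprint, August 2024.
2. E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review* 101, 2011.
3. R. Deori and A. A. Kulkarni. Information revelation through signalling. *Systems & Control Letters* 169, 2022.
4. A. S. Vora and A. A. Kulkarni. Shannon meets Myerson: information extraction from a strategic sender. arXiv:2006.10641.
5. S. Dughmi, D. Kempe and R. Qiang. Persuasion with limited communication. *ACM Conference on Economics and Computation*, 2016.
6. R. Gradwohl, N. Hahn, M. Hoefer and R. Smorodinsky. Algorithms for persuasion with limited communication. *Mathematics of Operations Research* 47, 2022.
7. Y. C. Aybas and E. Turkel. Persuasion with coarse communication. arXiv:1910.13547.
8. M. Le Treust and T. Tomala. Persuasion with limited communication capacity. *Journal of Economic Theory* 184, 2019.
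9. I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory* 66, 2020.
10. T. S. Cubitt, D. Leung, W. Matthews and A. Winter. Zero-error channel capacity and simulation assisted by non-local correlations. *IEEE Transactions on Information Theory* 57, 2011.
11. C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Transactions on Information Theory* 48, 2002.
12. S. Saeidian, G. Cervia, T. J. Oechtering and M. Skoglund. Pointwise maximal leakage. *IEEE Transactions on Information Theory* 69, 2023.
13. L. Yu and V. Y. F. Tan. Rényi resolvability and its applications to the wiretap channel. *IEEE Transactions on Information Theory* 65, 2019.
14. M. Baïou and F. Barahona. On the integrality of some facility location polytopes. *SIAM Journal on Discrete Mathematics* 23, 2009.
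15. N. E. Young. K-medians, facility location, and the Chernoff–Wald bound. *ACM–SIAM Symposium on Discrete Algorithms*, 2000.
16. A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *IEEE Symposium on Foundations of Computer Science*, 2001.
17. J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society* 289, 1985.
18. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44, 2015.
19. V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *ACM–SIAM Symposium on Discrete Algorithms*, 2020.
20. M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics* 47, 1993.
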